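# THE EXACT NUMBER OF RANDOM PROJECTIONS FOR SIGNAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Compressive Sampling (CS), a signal is recorded through a few noisy random projections, and the candidates against which it will be tested can be supplied afterwards. Existing bounds give a number of projections that suffices for the least-squares classifier. This paper determines the number that is necessary and sufficient, within a factor $1\pm\epsilon$, for every large class of separated signals and every member of that class. The result follows from an asymptotically exact form of Gordon's inequality. This is a variational formula for the minimum gain of a Gaussian matrix on an arbitrary set of at most exponentially many unit vectors. No convexity, symmetry or product structure is assumed.

## 1. INTRODUCTION AND MOTIVATION

A CS system measures the inner products of a signal with random vectors [2, 3]. The vectors do not depend on the signal model, so the data can be collected before that model is known. Haupt, Castro, Nowak, Fudge and Yeh [1] applied this idea to classification. They showed that least squares identifies one of $m$ arbitrary, well-separated candidates from $O(\log m)$ noisy projections.

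Their bound uses only the size and minimum distance of the class, and their simulations show that its accuracy varies from one class to another. How many projections does a given signal in a given class actually require? This paper answers that question, including the leading constant.

Results for general classes have been sufficient conditions, obtained from union bounds [1, 4] or from Gordon's inequality [5]. Exact thresholds have required further structure. Gordon's inequality is sharp for convex problems [6, 7, 8], but a finite class is not convex. Exact answers are also known for Bayes-optimal estimation with independent entries [9] and for sparse binary signals [10].

For nonconvex sets, Stojnic has developed multilevel refinements of Gordon's inequality, expressed through stationary points of an interpolation [11]. These are relatives of the Parisi formula for spin glasses [12, 13, 14]. The standard proofs that such formulas are exact treat product or spherical configuration spaces [13, 14, 15, 17]. An arbitrary class has no such structure, and the main contribution here is an argument that does without it. We use the overlap theory of Panchenko [14, 15], as applied by Mourrat [16], and the control representation of Auffinger and Chen [18]. The martingale form of our formula follows [19].

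Matrices and vectors are written in bold face, and logarithms are natural. The Gaussian width of a set is $\omega(U)=\mathbb E\max_{\boldsymbol u\in U}\langle\boldsymbol g,\boldsymbol u\rangle$, where $\boldsymbol g$ is standard Gaussian. For functions on $[0,1]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and integrals without limits are over $[0,1]$. The positive constants $c,C$ may change from line to line.

Section 2 reviews the model and the known bounds. Section 3 states the new theorems, Section 4 gives examples, and Section 5 concludes. The proofs are in Sections 6 and 7.

## 2. COMPRESSIVE CLASSIFICATION BACKGROUND

Let $\mathcal F\subset\mathbb R^n$ consist of $m$ unit vectors with minimum squared distance $d_{min}$. For some $\boldsymbol f_T\in\mathcal F$ we observe
$$\boldsymbol y=\alpha\boldsymbol A\boldsymbol f_T+\boldsymbol w .$$
Here $\boldsymbol A$ is $k\times n$ with i.i.d. $\mathcal N(0,1/n)$ entries, and $\boldsymbol w$ is independent of $\boldsymbol A$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries. The signal-to-noise ratio (SNR) is $S=\alpha^2/n\sigma^2$. The classifier minimizes $\|\boldsymbol y-\alpha\boldsymbol A\boldsymbol f\|^2$ over $\mathcal F$, and $P_e(k)$ is the probability that it does not return $\boldsymbol f_T$. The bound of [1] is
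$$P_e(k)\le(m-1)\,(1+Sd_{min}/4)^{-k/2}.\tag{1}$$

For a competitor $\boldsymbol f\ne\boldsymbol f_T$, define
$$\rho_f=1+S\|\boldsymbol f-\boldsymbol f_T\|^2,\qquad \boldsymbol u_f=\rho_f^{-1/2}\big(\sqrt S(\boldsymbol f_T-\boldsymbol f),\,1\big)\in\mathbb R^{n+1}.$$
Each $\boldsymbol u_f$ is a unit vector, and $\boldsymbol G=(\sqrt n\boldsymbol A,\boldsymbol w/\sigma)$ is a standard Gaussian matrix. Apart from ties, which have probability zero, an error occurs exactly when
$$\min_{\boldsymbol f\neq \boldsymbol f_T}\rho_f\|\boldsymbol G\boldsymbol u_f\|^2\le\|\boldsymbol w\|^2/\sigma^2.\tag{2}$$
The right side is close to $k$. We therefore need to evaluate
$$M_k(U)=\frac1k\,\mathbb E\min_{\boldsymbol u\in U}\|\boldsymbol G\boldsymbol u\|^2$$
for sets $U$ of unit vectors. Gordon's inequality gives $M_k(U)\ge(1-\omega(U)/\sqrt k)_+^2-o(1)$. This already fails to be sharp for an exponentially large orthonormal set.

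## 3. MAIN RESULT

Let $\mathcal B_J$ be the set of nondecreasing, $J$-Lipschitz functions $b:[0,1]\to(0,1]$ such that $b(1)=1$ and $1/b$ is concave. This set is compact. It is also convex, because a weighted harmonic mean of positive concave functions is concave.

Let $\boldsymbol W$ be a standard Brownian motion on $[0,1]$ in the space containing $U$. For a $U$-valued function $\boldsymbol u$ of its path, let $\boldsymbol u_s$ be the conditional mean of $\boldsymbol u$ given the path up to time $s$. Define
$$\Gamma_k(b,U)=b(0)+\int b(1-b)\,ds+\inf_{\boldsymbol u}\mathbb E\left[\int\|\boldsymbol u-\boldsymbol u_s\|^2\,db(s)-\frac2{\sqrt k}\Big\langle\boldsymbol u,\int b\,d\boldsymbol W\Big\rangle\right]\tag{3}$$
and
$$\Gamma_{k,J}(U)=\max_{b\in\mathcal B_J}\Gamma_k(b,U).$$
Without its first term, the infimum would be a multiple of the Gaussian width. That term charges for choosing $\boldsymbol u$ late. No random matrix appears in (3), and the maximization is strictly concave.

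We call a set $\mathcal G$ of competitors *cleared at $k$* if
$$\Gamma_{k,J}(\{\boldsymbol u_f:\boldsymbol f\in\mathcal G\})\ge\max_{\boldsymbol f\in\mathcal G}1/\rho_f .$$
Let $k_J$ be the least integer $k$ for which $\mathcal F\setminus\{\boldsymbol f_T\}$ is a union of at most $J$ cleared sets.

**Theorem 1** *Fix $S,d>0$ and $0<\epsilon<1/4$. For every sufficiently large $J$ there are constants $m_0,c,C$ with the following property. For every $n$, every class $\mathcal F$ with $m\ge m_0$ and $d_{min}\ge d$, and every $\boldsymbol f_T\in\mathcal F$,*
$$P_e(k)\le Ce^{-ck}\quad\text{if }k\ge(1+\epsilon)k_J,$$
$$P_e(k)\ge1-Ce^{-ck}\quad\text{if }k\le(1-\epsilon)k_J .$$

Theorem 1 follows from a statement about Gaussian matrices.

**Theorem 2** *Fix $R,\epsilon>0$. For every sufficiently large $J$ there is $k_0$ such that the following holds for all $k\ge k_0$ and every set $U$ of at most $e^{Rk}$ unit vectors, in any dimension.*

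*(a) $M_k(U)\ge\Gamma_{k,J}(U)-\epsilon$.*

*(b) $U$ is a union of at most $J$ sets $U_i$, each satisfying $\Gamma_{k,J}(U_i)\ge M_k(U)-\epsilon$.*

*(c) If a group of orthogonal maps acts transitively on $U$, then $\Gamma_{k,J}(U)\ge M_k(U)-\epsilon$.*

By Gaussian concentration, $M_k(U)=\min_iM_k(U_i)-o(1)$ for a union of boundedly many sets. Parts (a) and (b) therefore give
$$\Big|\,M_k(U)-\max_{U=U_1\cup\dots\cup U_J}\ \min_i\ \Gamma_{k,J}(U_i)\Big|\le2\epsilon .$$
The number of parts does not grow with $k$, the dimension, or $|U|$. Both theorems are asymptotic, and the proofs give no explicit values for $J$, $k_0$ or $m_0$.

## 4. EXAMPLES

**Gordon's inequality.** Let $b$ equal a constant $y$ except for a steep rise near $s=1$. Drop the nonnegative term in the expectation in (3). As the rise becomes steeper, the resulting lower bound tends to $2y-y^2-2y\,\omega(U)/\sqrt k$. Optimizing over $y$ gives $(1-\omega(U)/\sqrt k)_+^2$.

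**Union bounds.** Suppose that every $\boldsymbol u\in U$ has inner product $\sqrt a$ with a fixed unit vector. The value $a=0$ is always available after adding a coordinate. Take $1/b(s)=1+\beta(1-\max\{s,a\})$. Relation (10) below and Jensen's inequality give
$$\Gamma_k(b,U)\ge\frac a{1+\beta(1-a)}+\frac1\beta\Big[\log\big(1+\beta(1-a)\big)-\frac2k\log|U|\Big].$$
For $a=0$ this is the chi-square union bound.

For an orthonormal class, such as the cosines simulated in [1], take $\beta=\rho_f=1+2S$ and $a=(1+S)/(1+2S)$. All competitors are then cleared once
$$k\ge\frac{2\log m}{\log(1+S)},$$
which matches Shannon's converse. At the simulated SNR $S=2$, the bound (1) asks for about 58% more projections as $m\to\infty$.

**Sign vectors.** For $U=\{\pm1\}^n/\sqrt n$ with $n=O(k)$, part (c) applies and the infimum separates over coordinates. Thus $M_k(U)$ is within $\epsilon$ of
$$\max_{b\in\mathcal B_J}\left\{b(0)+\int b(1-b)\,ds+\inf_{\xi}\mathbb E\Big[\int(\xi-\xi_s)^2db-2\sqrt{n/k}\;\xi\int b\,dW\Big]\right\}.$$
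Here $\xi$ ranges over $\pm1$-valued functions of a scalar Brownian path.

## 5. CONCLUSIONS

At fixed SNR and separation, least-squares classification from random projections has a sharp threshold for every signal in every large class. The threshold is determined by (3), which contains Gordon's inequality and the union bound as special choices of $b$. Explicit convergence rates, and the case in which the SNR grows with $m$, are not settled here.

## 6. PROOF OF THEOREM 1

We assume Theorem 2, and first examine how (3) depends on $k$.

**Lemma 1** *Let $b\in\mathcal B_J$. Then*
$$\Gamma_k(b,U)\le3\sqrt{b(0)},\qquad\Gamma_k(b,U)\le2-2b(0)\,\omega(U)/\sqrt k .$$
*If $k'>k$ and $\theta=(1-\sqrt{k/k'})\,b(0)$, then*
$$\Gamma_{k',J}(U)\ge(1-\theta)\Gamma_k(b,U)+\theta .$$

*Proof.* A constant $\boldsymbol u$ gives $\Gamma_k\le b(0)+\int b$. By concavity,
$$1/b(s)\ge s+(1-s)/b(0)\ge2\sqrt{s(1-s)/b(0)},$$
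which proves the first bound. For the second, let $\boldsymbol u$ maximize $\langle\boldsymbol u,\int b\,d\boldsymbol W\rangle$.

For the last claim put $\tilde b=(1-\theta)b+\theta\in\mathcal B_J$. Then $d\tilde b=(1-\theta)db$. Since $1-\theta\ge\sqrt{k/k'}$, we also have $\tilde b/\sqrt{k'}\le(1-\theta)b/\sqrt k$.

For each $\boldsymbol u$ there is a function $e$ such that $\mathbb E\langle\boldsymbol u,\int g\,d\boldsymbol W\rangle=\int ge$ for all $g\in L^2$. Reflecting the Brownian increments on $\{e<0\}$ replaces $e$ by $|e|$ and preserves $\mathbb E\|\boldsymbol u-\boldsymbol u_s\|^2$. We may therefore restrict the infimum in (3) to $e\ge0$.

It follows that the infimum for $(\tilde b,k')$ is at least $1-\theta$ times the infimum for $(b,k)$. The remaining terms of (3) are concave in $b$ and equal $1$ at $b\equiv1$. ∎

All $\rho_f$ lie in $[1+Sd,1+4S]$, and the vectors $\boldsymbol u_f$ are separated by a constant depending on $S,d$. Taking $b\equiv1$ shows that $k_J$ is finite.

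By the first two bounds of Lemma 1, a set cleared at $k$ has $b(0)\ge c$ at the maximizer and has width at most $C\sqrt k$. By Sudakov's inequality it has at most $e^{Ck}$ elements. Hence, for $m\ge2J^2$,
$$m\le e^{Rk_J/2},$$
where $R$ depends only on $S,d$. For large $m$, Theorem 2 thus applies at every $k\ge k_J/2$.

Let $k\ge(1+\epsilon)k_J$. Consider one of the sets cleared at $k_J$, and let $\rho$ be its smallest value of $\rho_f$. Since $1/\rho\le1/(1+Sd)$, Lemma 1 gives $\Gamma_{k,J}\ge1/\rho+c\epsilon$ for this set. Theorem 2(a), applied with a smaller tolerance, gives $M_k\ge1/\rho+c\epsilon/2$. Gaussian concentration and a union bound over the $J$ sets show that (2) has probability at most $Ce^{-ck}$.

For the converse, put
$$\mu_k=k^{-1}\mathbb E\min_f\rho_f\|\boldsymbol G\boldsymbol u_f\|^2 .$$
Deleting a uniformly random row shows that $\mu_k$ is nondecreasing in $k$. By concentration, it suffices to prove $\mu_k<1-\eta$ at $k=\lfloor(1-\epsilon)k_J\rfloor$, for some $\eta=\eta(S,d,\epsilon)>0$.

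Suppose that $\mu_k\ge1-\eta$. Divide the competitors into $O(1/\eta)$ shells, in each of which $\rho_f$ varies by a factor of at most $1+\eta$. A shell with smallest value $\rho$ has $M_k\ge1/\rho-2\eta$. Theorem 2(b) divides it into boundedly many parts with $\Gamma_{k,J}\ge1/\rho-3\eta$. By Lemma 1, each part satisfies
$$\Gamma_{k_J-1,J}\ge1/\rho-3\eta+c\epsilon .$$
For small $\eta$, all parts are cleared at $k_J-1$. Their number is bounded in terms of $S,d,\epsilon$, so for large $J$ this contradicts the definition of $k_J$. ∎

## 7. PROOF OF THEOREM 2

We replace the minimum by a soft minimum and reveal the rows of $\boldsymbol G$ in small blocks. After each block we pass to a subset on which the problem is smooth. Strong convexity makes the total cost of these restrictions negligible.

Fix $\beta\ge1$. Constants in this section may depend on $\beta$.

### 7.1. The variational functional

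Let $p:[0,1]\to[0,1]$ be nondecreasing, and let $x$ be the distribution function whose quantile function is $p$. Define $B$ by
$$\frac1{B(s)}=\frac1\beta+\int_s^1x=\frac1\beta+1-\int\max\{s,p(\tau)\}\,d\tau .\tag{4}$$
This is a bijection onto $\mathcal B:=\beta\mathcal B_\beta$, and $B'=xB^2$. Write $p_B$ for the function corresponding to $B$, and set
$$\Phi(p_B)=-\frac12\int B,\qquad q_B(\tau)=\int_0^{p_B(\tau)}B^2,$$
$$L(B)=\Phi(p_B)+\frac12\langle p_B,q_B\rangle=\frac12\Big[\Big(1+\frac1\beta\Big)\int B^2-\int B-\beta\Big].\tag{5}$$
The last equality follows by integration by parts.

The right side of (4) is positive and concave in $p$. Hence $\Phi$ is concave. It is also Lipschitz in $L^1$, and its gradient at $p_B$ is $-q_B/2$. Therefore
$$\Phi(p)+\tfrac12\langle p,q_B\rangle\le L(B)\qquad\text{for all }p,B.\tag{6}$$

A *potential* is a real function $\pi$ on a finite set $U$ of unit vectors. With $\boldsymbol g_j$ denoting the rows of $\boldsymbol G$, put
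$$\pi^t(\boldsymbol u)=\pi(\boldsymbol u)-\frac\beta2\sum_{j\le tk}\langle\boldsymbol g_j,\boldsymbol u\rangle^2,\qquad F_t(\pi)=\frac1k\mathbb E\log\sum_{\boldsymbol u}e^{\pi^t(\boldsymbol u)} .$$

Next let $0=\zeta_0<\dots<\zeta_r=1$, and let $q$ equal $q_i=\lambda_0^2+\dots+\lambda_i^2$ on $[\zeta_i,\zeta_{i+1})$. For independent standard Gaussian vectors $\boldsymbol z_i$, define
$$H(\boldsymbol u)=\pi(\boldsymbol u)+\sqrt k\sum_{i<r}\lambda_i\langle\boldsymbol z_i,\boldsymbol u\rangle,\qquad X_{r-1}=\log\sum_{\boldsymbol u}e^{H(\boldsymbol u)},$$
$$X_{i-1}=\frac1{\zeta_i}\log\mathbb E_{\boldsymbol z_i}e^{\zeta_iX_i}\quad(i\ge1),\qquad\psi(q;\pi)=\frac{\mathbb EX_0}k-\frac{q_{r-1}}2 .\tag{7}$$
Restricting $\pi$ to a subset can only decrease $F_t$ and $\psi$. We use three standard facts.

**(F1)** We have $|\psi(q;\pi)-\psi(q';\pi)|\le\frac12\|q-q'\|_1$ [12, 16]. So $\psi$ extends to all bounded nondecreasing $q\ge0$.

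**(F2)** Let $(v_\gamma)_{\gamma\in\mathbb N^{r-1}}$ be the weights of a Ruelle cascade with parameters $\zeta_1,\dots,\zeta_{r-1}$. Attach independent standard Gaussian vectors to the vertices of its tree. Let $H_\gamma$ be $H$ formed from the vectors on the path to $\gamma$. Then
$$\log\sum_{\gamma,\boldsymbol u}v_\gamma e^{H_\gamma(\boldsymbol u)}$$
equals $X_0$ plus a centered variable whose variance is bounded in terms of the $\zeta_i$. Two samples from the associated Gibbs measure branch at depth $i$ with averaged probability $\zeta_{i+1}-\zeta_i$. The same statements hold when further independent Gaussian fields are attached to the vertices [14, Chs. 2 and 4].

**(F3)** Put $\phi(\boldsymbol y)=k^{-1}\log\sum_{\boldsymbol u}e^{\pi(\boldsymbol u)+k\langle\boldsymbol y,\boldsymbol u\rangle}$. Then
$$\psi(tq_B;\pi)+\frac t2\int B^2=\sup_{\boldsymbol a}\mathbb E\Big[\phi\Big(t\!\int\boldsymbol a\,dB+\sqrt{t/k}\int B\,d\boldsymbol W\Big)-\frac t2\int\|\boldsymbol a\|^2dB\Big],\tag{8}$$
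where $\boldsymbol a$ ranges over adapted processes in the unit ball. This is the representation of [18]. In any dimension, it follows for step functions $x$ by applying the Boué–Dupuis formula [20] on each step and using $dB=xB^2ds$. The general case follows by continuity.

Define
$$\mathcal P_t(B;\pi)=\psi(tq_B;\pi)+tL(B).$$
The right side of (8) is convex in $B$. Together with (5), this shows that
$$B\longmapsto\mathcal P_t(B;\pi)-\frac t{2\beta}\|B\|^2\quad\text{is convex.}\tag{9}$$

For $\pi=0$, the function $\phi(\boldsymbol y)$ exceeds $\max_U\langle\boldsymbol y,\boldsymbol u\rangle$ by at most $k^{-1}\log|U|$. Write this maximum as a supremum over random $\boldsymbol u$. For given $\boldsymbol u$, the best control in (8) is $\boldsymbol a_s=\boldsymbol u_s$. Since $\mathbb E\|\boldsymbol u_s\|^2=1-\mathbb E\|\boldsymbol u-\boldsymbol u_s\|^2$, we obtain
$$0\le\mathcal P_1(\beta b;0)+\frac\beta2\Gamma_k(b,U)\le\frac{\log|U|}k .\tag{10}$$
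Directly from the definitions,
$$0\le F_1(0)+\frac\beta2M_k(U)\le\frac{\log|U|}k .\tag{11}$$
It remains to compare $F_1$ with $\min_B\mathcal P_1$.

### 7.2. Regular subsets

A *system* is a sequence of potentials $\pi_k$ on sets $U_k$, along some sequence $k\to\infty$, with $\log|U_k|+\max|\pi_k|=O(k)$. By (F1), we can and always do pass to a subsequence along which $\psi(q;\pi_k)$ converges for every $q$. For a system, $\mathcal P_t$ denotes the corresponding limit.

For $\lambda\in L^2[0,1]$, put
$$q_\lambda(\tau)=\int_0^\tau\lambda^2,\qquad\Psi(\lambda)=\lim_k\psi(q_\lambda;\pi_k).$$
Let $\Psi_{k,r}(\lambda;V)$ be (7) for $\pi_k$ restricted to $V$, with
$$\zeta_i=i/r,\qquad\lambda_i=\sqrt r\int_{i/r}^{(i+1)/r}\lambda .$$
By (F1), it approximates $\psi(q_\lambda;\pi_k|_V)$ as $r\to\infty$, uniformly in $k$ and $V$. The recursion (7) preserves convexity, so $\Psi+\frac12\|\cdot\|^2$ is convex.

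Call the system *regular* if $\Psi$ is concave. In that case $\Psi$ is differentiable and its gradient is 1-Lipschitz.

**Lemma 2** *Given a system, let $\mathcal C_k$ be a family of subsets of $U_k$. Suppose that the least number of members of $\mathcal C_k$ needed to cover $U_k$ tends to infinity. Then, along a subsequence, there are nonempty $V_k\subset U_k$ with $V_k\notin\mathcal C_k$ on which the restricted system is regular.*

*Also, a system with $\pi_k=0$ on transitive sets is regular.*

*Proof.* Fix $r,\lambda,h$ and $V$, and discretize $h$ in the same way as $\lambda$. Using the variables in (7) for $V$, put
$$D_u=\exp\Big(H(\boldsymbol u)-\frac1r\sum_{i<r}X_i\Big),\qquad Y_u=\sqrt k\sum_{i<r}h_i\langle\boldsymbol z_i,\boldsymbol u\rangle .$$
Equivalently,
$$D_u=e^{H(\boldsymbol u)-X_{r-1}}\prod_{i\ge1}e^{\zeta_i(X_i-X_{i-1})},$$
so $\sum_{\boldsymbol u\in V}\mathbb ED_u=1$.

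Let $X_i'$ be the variables for $\lambda\pm h$ and a subset $V'\subset V$. Since $\zeta_i\le1$, Jensen's inequality gives
$$e^{X'_{i-1}-X_{i-1}}\le\mathbb E_{\boldsymbol z_i}\big[e^{\zeta_i(X_i-X_{i-1})}e^{X_i'-X_i}\big].$$
Iterating, we find
$$\mathbb E(X_0'-X_0)\le\log\sum_{\boldsymbol u\in V'}\mathbb E\big[D_ue^{\pm Y_u}\big].$$

Each $X_i$ is convex in $(\boldsymbol z_0,\dots,\boldsymbol z_{r-1})$, so $D_u$ is log-concave. Let $\mathbb E_u$ denote Gaussian expectation reweighted by $D_u/\mathbb ED_u$. The Brascamp–Lieb inequality [21] bounds the variance of $Y_u$ by $k\sum h_i^2$, under this law and under every exponential tilt of it. Thus
$$\log\mathbb E_ue^{\pm Y_u}\le\pm\mathbb E_uY_u+\frac k2\sum h_i^2 .$$
With $e(\boldsymbol u)=\mathbb E_uY_u/k-\sum\lambda_ih_i$, we conclude that
$$\Psi_{k,r}(\lambda\pm h;V')\le\Psi_{k,r}(\lambda;V)+\max_{V'}(\pm e).\tag{12}$$
In the transitive case $e$ is constant, and (12) proves concavity.

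In general, let $N(V)$ be the least number of members of $\mathcal C_k$ covering $V$. It is monotone and subadditive. Let $e_0$ be the smallest value of $e$ for which $V^+=\{e\le e_0\}$ has $N(V^+)\ge N(V)/2$. Then $V^-=\{e\ge e_0\}$ also has $N(V^-)\ge N(V)/2$. By (12),
$$\Psi_{k,r}(\lambda+h;V^+)+\Psi_{k,r}(\lambda-h;V^-)\le2\Psi_{k,r}(\lambda;V).$$

Suppose that midpoint concavity at $(r,\lambda,h)$ fails on $V$ by more than $2\eta$. Passing to one of $V^\pm$ then decreases one of the values $\Psi_{k,r}(\lambda\pm h;\cdot)$ by at least $\eta$. No such value ever increases under restriction, and each is bounded uniformly in $k$ and $V$.

For any finite list of triples, all violations exceeding $2\eta$ can therefore be removed in a number of steps bounded independently of $k$. Each step at worst halves $N$, so the final set has $N>1$ for large $k$. Now diagonalize over $\eta\to0$ and a countable dense list of triples. ∎

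### 7.3. The effect of additional observations

Below, $\varpi$ denotes a bounded nondecreasing function with $\varpi(0+)=0$.

**Lemma 3** *(a) For every system, $F_1(\pi_k)\le\mathcal P_1(B;\pi_k)+o(1)$ uniformly in $B\in\mathcal B$.*

*(b) Let the system be regular, and let $\lambda$ be continuous with $1/\kappa\le\lambda\le\kappa$. There is a nondecreasing $p^\lambda:[0,1]\to[0,1]$ such that*
$$\nabla\Psi(\lambda)(\tau)=-\lambda(\tau)\int_\tau^1p^\lambda,$$
$$\limsup_k\big|\mathbb E\psi(q_\lambda;\pi_k^\delta)-\Psi(\lambda)-\delta\,\Phi(p^\lambda)\big|\le\delta\,\varpi(\delta).$$
*For two such functions, $\|p^\lambda-p^{\lambda'}\|_1\le\varpi(\|\lambda-\lambda'\|)$. The modulus $\varpi$ depends only on $\beta$ and $\kappa$.*

*Proof.* Fix $r$, take $\zeta_i=i/r$, and add $j\le k$ rows to the potential. To the exponent in (F2), add the standard perturbation
$$k^{1/3}\sum_\ell2^{-\ell}\xi_\ell Z_\ell(\boldsymbol u,\gamma).$$
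The $\xi_\ell$ are independent and uniform on $[1,2]$. The $Z_\ell$ are independent centered Gaussian fields whose covariances enumerate
$$\big(a\langle\boldsymbol u,\boldsymbol u'\rangle+a'(\gamma\wedge\gamma')/r\big)^l,\qquad a,a'\in\mathbb Q\cap[0,\tfrac12],\quad l\ge1 ,$$
where $\gamma\wedge\gamma'$ is the branching depth.

Let $\widehat\Psi_j(\lambda)$ be the resulting version of $\Psi_{k,r}$, averaged over everything except $\xi$. The perturbation changes it by $O(k^{-1/3})$, and $\widehat\Psi_j+\frac12\|\cdot\|^2$ is convex.

Write $\mathbb G$ for a Gibbs average. One more row $\boldsymbol g$ changes the log partition function by
$$\log\mathbb G\big[e^{-\beta\langle\boldsymbol g,\boldsymbol u\rangle^2/2}\big]\in\Big[-\tfrac\beta2\,\mathbb G\big[\langle\boldsymbol g,\boldsymbol u\rangle^2\big],\ 0\Big].\tag{13}$$
This variable is bounded in $L^2$, and its mean is at least $-\beta/2$. The Efron–Stein inequality, Gaussian concentration and (F2) show that the log partition function has variance $O(k)$.

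We now use the following results of Panchenko [14, Chs. 2–3; 15], applied to cascade indices as in [16].

- Under this variance bound, the overlaps $\langle\boldsymbol u,\boldsymbol u'\rangle$ and $\gamma\wedge\gamma'$ of Gibbs samples satisfy the joint Ghirlanda–Guerra identities asymptotically, on average over $\xi$.
- In any limit satisfying these identities, the first overlap is nonnegative. Its array has the law of a cascade, or a limit of cascades, determined by the law of one entry.
- In such a limit, the two overlaps are nondecreasing functions of their sum.

Let $p$ be the quantile function of $\langle\boldsymbol u,\boldsymbol u'\rangle_+$ under the averaged Gibbs measure. It depends on $j,\lambda,\xi$. We claim that
$$k\big(\widehat\Psi_{j+1}-\widehat\Psi_j\big)=\Phi(p)+o(1),\qquad\partial_{\lambda_i}\widehat\Psi_j=-\lambda_i\int_{i/r}^1p+o(1).\tag{14}$$
The errors vanish in mean over $\xi$, uniformly in $j\le k$ and bounded $\lambda$. By compactness, it suffices to check this along sequences whose overlap arrays converge and satisfy the identities.

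Gaussian integration by parts gives
$$\partial_{\lambda_i}\widehat\Psi_j=-\lambda_i\,\mathbb E\,\mathbb G\big[\langle\boldsymbol u,\boldsymbol u'\rangle1_{\gamma\wedge\gamma'\ge i}\big].$$
The branching depth is uniform by (F2), and the overlaps are monotonically coupled in the limit. This proves the second formula.

The moments of the Gibbs average inside the logarithm in (13) are expectations of continuous functions of finitely many overlaps. By uniform integrability, the mean of (13) converges to its cascade value. For a step distribution function $x$, that value is $f(0,0)$, where
$$\partial_sf+\tfrac12\big(\partial_y^2f+x(s)(\partial_yf)^2\big)=0,\qquad f(1,y)=-\beta y^2/2 .$$
The solution is $f(s,y)=-\frac12B(s)y^2-\frac12\int_s^1B$. So the value is $\Phi(p)$, and continuity covers general $x$. This proves (14).

For (a), let $q$ be a step approximation of $q_B$, with increments $\lambda_i^2$. Put $t_j=1-j/k$. Apply (14) at $(j,\sqrt{t_{j+1}}\lambda)$, and use the convexity of $\widehat\Psi_j+\frac12\|\cdot\|^2$ at that same point. We obtain
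$$\widehat\Psi_{j+1}(\sqrt{t_{j+1}}\lambda)-\widehat\Psi_j(\sqrt{t_j}\lambda)\le\frac{\Phi(p)+\frac12\langle p,q\rangle}k+o(1)\,d_j+Cd_j^2,$$
where $d_j=\sqrt{t_j}-\sqrt{t_{j+1}}$. Here $\sum d_j=1$ and $\sum d_j^2\to0$. Average over $\xi$, sum over $j$, and let $k\to\infty$ and then $r\to\infty$. Inequality (6) gives (a).

For (b), take limits in the same order. If $j\le\delta k$, then (13) shows that $\widehat\Psi_j$ lies between $\Psi-\beta\delta/2-o(1)$ and $\Psi+o(1)$ at each fixed argument. Since $\widehat\Psi_j+\frac12\|\cdot\|^2$ is convex and $\Psi$ is concave,
$$\big|\langle\nabla\widehat\Psi_j(\lambda)-\nabla\Psi(\lambda),h\rangle\big|\le\tfrac12\|h\|^2+\tfrac12\beta\delta+o(1).\tag{15}$$
Take $j=\delta=0$ and let $h$ shrink. Then (14) and Helly's selection theorem give $p^\lambda$ and the gradient formula.

For general $j\le\delta k$, take $h=\sqrt\delta\,1_{[\tau,1]}/\lambda$ in (15). This gives
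$$\Big|\int_\tau^1\!\!\int_{\tau'}^1(p-p^\lambda)\Big|\le C_\kappa\sqrt\delta+o(1).$$
The bound is uniform in $\tau$, because the left side is Lipschitz in $\tau$. Nondecreasing $[0,1]$-valued functions form a compact subset of $L^1$, on which double integration is continuous and injective. Hence
$$\mathbb E_\xi\|p-p^\lambda\|_1\le\varpi(\delta)+o(1).$$
Summing the first formula of (14) over $j$ proves the expansion. The last assertion follows from the same compactness argument and the Lipschitz continuity of $\nabla\Psi$. ∎

### 7.4. The matching bound for regular systems

Fix $0<\eta<1/4$. Choose a finite $\eta$-net of $\mathcal B$ in the uniform norm, consisting of smooth functions for which
$$x(0)=0,\qquad x(1)=1,\qquad x'>0\text{ on }[0,1].\tag{16}$$
Let $K$ be its convex hull. Conditions (16) read $B'(0)=0$, $B'(1)=\beta^2$ and $B''>2B'^2/B$. They therefore hold on $K$, and on a compact convex neighborhood $K^+\subset\mathcal B$ of $K$ in its affine hull.

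For $B\in K^+$ we have $q_B=q_{\lambda_B}$, where
$$\lambda_B(x(s))=B(s)/\sqrt{x'(s)}.$$
On the finite-dimensional set $K^+$, the map $B\mapsto\lambda_B$ is smooth, and $\lambda_B$ is bounded above and away from zero.

**Lemma 4** *For a regular system and $0<t\le1$, let $B$ minimize $\mathcal P_t$ over $K$. Then $p=p^{\sqrt t\lambda_B}$ satisfies $\|p-p_B\|\le C\eta^{1/4}$, where $C$ depends only on $\beta$.*

*Proof.* Put
$$\Delta(s)=p(x(s))-s,\qquad I(s)=\int_s^1\Delta\,dx .$$
Use a dot for differentiation with respect to $B$ in a direction $h$. By Lemma 3(b) and (5),
$$\dot{\mathcal P}_t=-\tfrac t2\langle p-p_B,\dot q_B\rangle .$$
Moreover,
$$\dot q_B(x(s))=2\int_0^sBh-\frac{B^2\dot x}{x'},\qquad B^2\dot x=h'-2xBh .$$
Thus $\dot{\mathcal P}_t=\frac t2\mathcal D(h)$, where
$$\mathcal D(h)=\int\Delta\,(h'-2xBh)\,ds-2\int BhI\,ds .$$

This expression makes sense for every Lipschitz $h$. Since $|\Delta|\le1$ and $\Delta$ has total variation at most $2$, integration by parts gives $|\mathcal D(h)|\le C\|h\|_\infty$. Minimality on $K$ and the net property imply
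$$\mathcal D(\tilde B-B)\ge-C\eta\qquad\text{for every }\tilde B\in\mathcal B .\tag{17}$$

Let $\tilde B,\tilde x$ correspond to $(1-\theta)p_B+\theta p$, where $0<\theta\le1/2$. Put $h=\tilde B-B=O(\theta)$. Then
$$h'-2xBh=\tilde B^2(\tilde x-x)+xh^2 .$$
The function $\Delta(s)+s$ is nondecreasing. So, between $s$ and $s+\theta\Delta(s)$, the function $\Delta$ keeps the sign of $\Delta(s)$ and at least half its magnitude. It follows that
$$\int\Delta\tilde B^2(\tilde x-x)\,ds=-\int\Big(\int_s^{s+\theta\Delta(s)}\Delta\tilde B^2\Big)dx(s)\le-c\,\theta\|p-p_B\|^2 .$$
By (4), $h=B\tilde B(\theta I+E)$ with $\|E\|_1\le C\theta^2$. Hence $-2\int BhI\le C\theta^2$.

Inserting these estimates in (17) gives $\|p-p_B\|^2\le C(\theta+\eta/\theta)$. Take $\theta=\sqrt\eta$. ∎

**Lemma 5** *Every regular system satisfies $\liminf_kF_1(\pi_k)\ge\min_{\mathcal B}\mathcal P_1$.*

*Proof.* Fix $\eta$, $K$ and a small $t_0>0$. Let $t_0+\delta\le t\le1$. All $o(\delta)$ terms and moduli below may depend on $\beta,K,t_0$, but not on $t$ or the system.

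Given a regular system $\pi$, write $f=\mathcal P_t(\cdot\,;\pi)$ and let $B^*$ minimize $f$ over $K$. The gradient of $f$ is Lipschitz on $K^+$, with a constant $C_1$ independent of $t$ and the system.

*Revealing a block of rows.* Apply the bound in (13) and the Efron–Stein inequality to the first $\lfloor\delta k\rfloor$ rows. As functions of these rows, $\psi(q;\pi_k^\delta)$ and $F_{t-\delta}(\pi_k^\delta)$ have variance $O(1/k)$, where the latter is computed with fresh rows. Also, $\max|\pi_k^\delta|=O(k)$ with probability tending to one.

Using (F1), we can therefore fix realizations that form a system $\pi'$ along a subsequence, such that
$$F_t(\pi_k)-F_{t-\delta}(\pi'_k)\to0,\qquad\psi(q;\pi_k')-\mathbb E\psi(q;\pi_k^\delta)\to0\quad\text{for all }q.$$

Put $f_1=\mathcal P_{t-\delta}(\cdot\,;\pi')$. For $B\in K^+$ and $p=p^{\sqrt t\lambda_B}$, we have
$$\partial_t\Psi(\sqrt t\lambda_B)=-\tfrac12\langle p,q_B\rangle .$$
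Lemma 3(b) now gives, uniformly on $K^+$,
$$f_1(B)=f(B)+\delta\,\mathcal E(B)+o(\delta),\qquad\mathcal E(B)=\Phi(p)+\tfrac12\langle p,q_B\rangle-L(B).\tag{18}$$
The function $\mathcal E$ has a modulus of continuity $\varpi$. By Lemma 4 and (5), $\mathcal E(B^*)\ge-C\eta^{1/4}$.

*Restoring regularity.* Let $q^*=(t-\delta)q_{B^*}$. Let $\mathcal C_k$ consist of the subsets $V$ with
$$\psi(q^*;\pi'_k|_V)\le\psi(q^*;\pi'_k)-\delta^2 .$$
By (F1), (F2) and Gaussian concentration, the value of $\psi$ on a union of boundedly many sets is within $o(1)$ of its largest value on one of them. So no bounded number of members of $\mathcal C_k$ covers $U_k$ for large $k$.

Lemma 2 supplies a regular restriction $\pi''$ of $\pi'$. The function $f_2=\mathcal P_{t-\delta}(\cdot\,;\pi'')$ satisfies
$$f_2\le f_1,\qquad f_2(B^*)\ge f_1(B^*)-\delta^2 .\tag{19}$$

*Controlling the minimum.* Let $B=B^*+h\in K$ and $c_1=t_0/2\beta$. Fix $0<\theta\le1$ so small that $C_1\theta\le c_1/2$ and that $B^*-\theta h\in K^+$ for all choices of $B^*,B\in K$. By (9),
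$$f_2(B)-f_2(B^*)\ge\frac{f_2(B^*)-f_2(B^*-\theta h)}\theta+c_1\|h\|^2 .$$
Since $\langle\nabla f(B^*),h\rangle\ge0$, relations (18) and (19) give
$$f_2(B^*-\theta h)-f_2(B^*)\le C_1\theta^2\|h\|^2+\delta\,\varpi(\|h\|)+o(\delta).$$
Consequently,
$$f_2(B)-f_2(B^*)\ge\frac{c_1}2\|h\|^2-\frac\delta\theta\,\varpi(\|h\|)-o(\delta)\ge-o(\delta).$$
For the last inequality, treat $\|h\|\le\delta^{1/3}$ and $\|h\|>\delta^{1/3}$ separately.

We have produced a regular system $\pi''$ such that, along a subsequence,
$$F_t(\pi_k)\ge F_{t-\delta}(\pi_k'')-o(1),$$
$$\min_K\mathcal P_{t-\delta}(\cdot\,;\pi'')\ge\min_K\mathcal P_t(\cdot\,;\pi)-C\eta^{1/4}\delta-o(\delta).$$

*Iteration.* Start from a subsequence attaining $\liminf F_1$. Repeat the step $N$ times with $\delta=(1-t_0)/N$, going from $t=1$ to $t=t_0$. For the final system, (13) and (F1) show that both $F_{t_0}$ and $\mathcal P_{t_0}$ are within $Ct_0$ of $\psi(0)$. Hence
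$$\liminf_kF_1(\pi_k)\ge\min_{\mathcal B}\mathcal P_1(\cdot\,;\pi)-C\eta^{1/4}-Ct_0-N\cdot o(\delta).$$
Here $C$ depends only on $\beta$. Let $N\to\infty$, and then let $\eta,t_0\to0$. ∎

### 7.5. Completing the proof

It suffices to consider arbitrary sequences $U_k$ with $|U_k|\le e^{Rk}$, and to take $\pi_k=0$.

For (a), let $\beta\ge J$. Lemma 3(a), with (10) and (11), gives
$$M_k(U_k)\ge\Gamma_{k,J}(U_k)-2R/\beta-o(1).$$
Now let $\beta\to\infty$.

For (b) and (c), take $\beta=\max\{1,4R/\epsilon\}$. Since $\Gamma_{k,J}$ increases with $J$, it suffices to prove the stated bounds for $\Gamma_{k,\beta}$. Convergence of $\mathcal P_1$ is uniform on the compact set $\mathcal B$, by (F1). Thus Lemma 5, with (10) and (11), shows that every regular sequence $V_k$ satisfies
$$\Gamma_{k,\beta}(V_k)\ge M_k(V_k)-\epsilon/2-o(1).\tag{20}$$
Transitive sets are regular by Lemma 2, which proves (c).

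Finally, let $\mathcal C_k$ consist of the subsets $V\subset U_k$ with
$$\Gamma_{k,\beta}(V)\ge M_k(U_k)-\epsilon .$$
If (b) failed, there would be a sequence $U_k$ whose covering numbers by $\mathcal C_k$ tend to infinity. Lemma 2 would give a regular sequence $V_k\subset U_k$ with $V_k\notin\mathcal C_k$. Since $M_k(V_k)\ge M_k(U_k)$, this contradicts (20). ∎
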